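# The Deliberation Cost of Dominating Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to find a goal in an unknown deterministic state space with $n$ states. Koenig and Simmons showed that $Q_{map}$-learning, which learns a map, never needs more steps than zero-initialized Q-learning. It can save a factor of order $n$, but it deliberates longer. We ask whether either side of this trade can be improved when Q-learning breaks ties by a fixed order of the actions.

First, no deterministic algorithm that dominates Q-learning without knowing $n$ ever needs fewer steps than $Q_{map}$-learning. Second, the deliberation cannot be avoided unless circuit satisfiability can be decided exponentially faster than by exhaustive search. Consider the domains with at most two actions per state (self-loops allowed) in which $Q_{map}$-learning needs at most $n$ steps. Q-learning solves them in total time $O(n^2)$. Under the assumption above, an algorithm that stays within a factor $o(n)$ of the steps of Q-learning in all domains cannot solve them in total time $O(n^{2-\varepsilon})$. The proof rests on an unconditional construction: in a state space of size $O(N\log N)$, the Q-values can be made to run any fixed one-way cellular automaton on $N$ cells for $N-1$ rounds.

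## Introduction

An agent is placed in a deterministic state space and must reach a goal. It finds out where an action leads only by trying it. It spends two resources: **steps**, which are action executions, and **deliberation**, which is the computation between them.

Zero-initialized Q-learning [Watkins, 1989] hardly deliberates, but it can waste many steps in territory that it has already seen. Architectures such as DYNA [Sutton, 1990] and prioritized sweeping [Moore and Atkeson, 1993] replace real steps with simulated ones. [Koenig and Simmons, 1993a] proved that such a replacement can be made without risk. Their $Q_{map}$-learning algorithm simulates Q-learning on a learned map to find the next unexplored action, and then walks there directly. It is never worse than Q-learning, and on one family of domains it needs $O(n^2)$ steps where Q-learning needs $\Omega(n^3)$.

One could try to improve this result in two ways. Another algorithm with the same guarantee might save more steps. It might also save them more cheaply, since $Q_{map}$-learning still simulates every step that it avoids. Most of these steps only raise Q-values little by little, which suggests that their outcome could be calculated directly.

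We rule out the first improvement unconditionally for deterministic algorithms that do not know $n$ (Theorem 1). We rule out the second, for state spaces with two actions per state, under a hypothesis that follows from the strong exponential time hypothesis (Theorem 5). Both results concern Q-learning with a fixed tie-breaking order. The reason for the second is that the wasted steps can carry out a general computation whose length is close to their number (Theorem 4).

Work on exploring unknown graphs usually counts only steps, for example [Deng and Papadimitriou, 1990], [Koenig, 1998], and [Albers and Henzinger, 2000]. Computational lower bounds are known for reinforcement learning with function approximation [Kane *et al.*, 2022]. The closest tabular result that we know is [Papadimitriou and Peng, 2023], which uses the strong exponential time hypothesis to bound the cost of maintaining a value function while the environment changes. Our domains are stationary and deterministic, and the agent need not maintain any values. Other simple walkers are known to evaluate circuits, notably Langton's ant [Gajardo *et al.*, 2002]. There, the designer chooses the initial memory contents. Here, all Q-values start at zero, and a tight bound requires each part of the state space to be reused a nearly linear number of times.

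In the following, we treat the number of steps first, then show how to compute with Q-values, and finally derive the bound on deliberation.

## Notation and Assumptions

A **domain** consists of a strongly connected state space with $n$ states, a start state, and a non-empty set of goal states. Each state $s$ has an ordered list $A(s)$ of actions, and $a\in A(s)$ leads to $succ(s,a)$. Different actions of a state have different successors. An action with $succ(s,a)=s$ is a **loop**.

An **uninformed search algorithm** observes the name of its current state, the list of its actions, and whether it is a goal. It **explores** an action when it executes it for the first time, and only then learns the successor. Unless we say otherwise, it is deterministic and is not told $n$. Its **total time** counts steps and computation together, on a random access machine with words of $O(\log n)$ bits.

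$T_X(D)$ is the number of steps that algorithm $X$ needs in domain $D$. We write $T_Q$ for Q-learning and $T_{map}$ for $Q_{map}$-learning. $X$ **dominates** Q-learning if $T_X(D)\le T_Q(D)$ for all $D$. We do not require a strict inequality anywhere. The bracket $[\,\cdot\,]$ is 1 if the condition inside holds and 0 otherwise.

The **circuit hypothesis** states that there is no $\varepsilon>0$ for which satisfiability of Boolean circuits with $k$ inputs and $\lambda\ge k$ gates can be decided in time $2^{(1-\varepsilon)k}\lambda^{O(1)}$. The strong exponential time hypothesis [Impagliazzo and Paturi, 2001] implies it. Circuit versions of that hypothesis were used for quadratic lower bounds by [Abboud *et al.*, 2016].

## Q-Learning

Figure 1 states Q-learning in terms of integer costs. The usual Q-value for reward $-1$ and discount factor $\gamma\in(0,1]$ is $-\sum_{i=0}^{q-1}\gamma^i$. It is strictly decreasing in $q$, so the behavior of the agent does not depend on $\gamma$.

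```
All q(s,a) start at 0, and u(s) always denotes the minimum of q(s,a) over A(s).
While the current state s is not a goal:
    let a be the first action in A(s) with q(s,a) = u(s);
    execute a and set q(s,a) := 1 + u(succ(s,a)).
```
*Figure 1: Q-learning with a fixed tie-breaking order*

We call $q(s,a)$ and $u(s)$ **values**. The **level** of a step is the value of its action just before the step. By induction, $q(s,a)\le 1+u(succ(s,a))$ always holds and no value ever decreases. Goals have value 0, so no value exceeds $n$.

We need a version of the potential argument of [Koenig and Simmons, 1993b]. Let $u_t$ be the value of the current state after $t$ steps. If the next step is not a loop, it raises the sum of all $q(s,a)$ by $1+u_{t+1}-u_t\ge0$. If it is a loop, it raises the sum by 1, and $u_{t+1}-u_t\le1$. In both cases, twice the increase is at least $1+u_{t+1}-u_t$. Summing over the steps shows that, if Q-learning explores $e$ actions,

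$$T_Q(D)\le 2ne. \tag{1}$$

**$Q_{map}$-learning** explores the same actions in the same order, and moves from one exploration to the next along a shortest path of explored actions. With at most two actions per state, Q-learning has total time $O(n^2)$ by (1). So does $Q_{map}$-learning, which adds one breadth-first search per explored action.

## The Best Algorithm that Dominates Q-Learning

An algorithm that is ahead of Q-learning might try to spend its lead on actions of its own choice. We show that it can never afford to.

Assume that $T_X(D)\le\varphi(T_Q(D))$ for all $D$, where $\varphi$ is any integer-valued function. Let Q-learning explore $a_1,\dots,a_e$ in a domain $D$. Only $a_e$ leads to a goal. If $X$ does not explore this sequence, then for some $i\le e$ it explores $a_1,\dots,a_{i-1}$ followed by an action $a\ne a_i$. Suppose that Q-learning explores $a_i$ in its $t$-th step.

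Build a domain $D'$ as follows. Keep the start state and the successors of $a_1,\dots,a_{i-1}$, together with their action lists and the effects of $a_1,\dots,a_{i-1}$. Add a goal $g$ with one action, which leads to the start state. Let $a_i$ lead to $g$. Let every remaining action lead to $g$ through its own path of $\varphi(t)+1$ new states.

In $D'$, Q-learning visits all the kept states and reaches $g$ in $t$ steps. In particular, $D'$ is strongly connected. $X$ makes the same observations in $D'$ as in $D$ until it executes $a$. It therefore needs more than $\varphi(t)$ steps, a contradiction.

Thus $X$ explores $a_1,\dots,a_e$ in this order. In between it uses only explored actions, so $T_X(D)\ge T_{map}(D)\ge e$. Together with (1), this proves Theorem 1.

**Theorem 1** *Let $X$ be a deterministic uninformed search algorithm that is not told $n$ and whose number of steps is bounded by a function of that of Q-learning. Then, in every domain $D$, $X$ explores the same actions in the same order as Q-learning, and*
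$$T_X(D)\ \ge\ T_{map}(D)\ \ge\ T_Q(D)/(2n).$$

The saving of order $n$ found by Koenig and Simmons is therefore the largest possible for such algorithms. Moreover, each of them has to predict what Q-learning explores next. The next three sections show what this prediction involves.

## Q-Values as a Tape

A **track** is a sequence of **modules**, numbered $1,\dots,M$. Module $t$ has an entry state $v_t$ with a **forward action** that leads to $v_{t-1}$. The agent thus meets the modules in decreasing order, while values propagate through them in increasing order. Figure 2 lists the four kinds of modules.

| Module | Action list of $v_t$ |
|---|---|
| plain | forward action |
| late loop | forward action, loop |
| early loop | loop, forward action |
| petal of length $L\ge2$ | forward action, first action of a cycle through $v_t$ and $L-1$ new states with one action each |

*Figure 2: The modules of a track*

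We first analyze an **ideal run**, which consists of infinitely many **passes**. In each pass, the agent is put into $v_M$ and follows Q-learning until it reaches $v_0$. Values are kept between passes, and we stipulate that $u(v_0)=k-1$ in pass $k$. We will later reproduce as many passes as we need in an actual domain.

Every pass ends. Otherwise the agent would circle a loop or petal forever, and the smallest value on that cycle would rise with every circuit until it exceeded the value of the forward action. By induction on $t$, the value of each forward action tends to infinity. Since this action is chosen in every pass, $u(v_t)$ tends to infinity as well. Hence every action is executed infinitely often, but only finitely often at each level.

Let $c_t(\ell)$ be the number of passes in which $u(v_t)=\ell$ when the agent enters module $t$, and let $c_0(\ell)=1$ for all $\ell\ge0$. The **tape** after module $t$ is the function on the integers given by
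$$\tau_t(h)=\begin{cases}c_t(h+t)&\text{if } h\ge -t,\\ 1&\text{if } h<-t.\end{cases}$$
We say that position $h$ holds $\tau_t(h)$ units, and we call $-t$ the **site** of module $t$. The tape $\tau_0$ is 1 everywhere. We now determine how module $t$ changes the tape.

Let $f(\ell)$ count the executions of its forward action at level $\ell$. The first execution has level 0. Each later one has the level assigned by the update after the preceding one. Therefore $f(0)=1$ and $f(\ell+1)=c_{t-1}(\ell)$, that is,
$$f(\ell)=\tau_{t-1}(\ell-t).$$
So $f$ is the old tape and $c_t$ is the new one, both read from the site onward. For a plain module, $c_t=f$.

For the other modules, let $p(\ell)$ count the executions of the other action of $v_t$ at level $\ell$. The steps from $v_t$ occur in order of level, and within a level in list order. Let $z(\ell)=1$ if the last step from $v_t$ with level at most $\ell$ is a forward step, and $z(\ell)=0$ otherwise. Put $z(-1)=1$.

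A step from $v_t$ is the first such step of its pass exactly if the preceding step from $v_t$ was a forward step or does not exist. All other steps from $v_t$ follow a return from the loop or petal. Let $p'(\ell)$ count these other steps at level $\ell$. Then

$$c_t(\ell)=f(\ell)+z(\ell-1)-z(\ell),\qquad p'(\ell)=p(\ell)-z(\ell-1)+z(\ell). \tag{2}$$

**Loops.** Each execution of a loop raises its value by one, so $p(\ell)=1$ for all $\ell\ge0$. For a late loop, $z(\ell)=0$ for $\ell\ge0$, and (2) gives $c_t(\ell)=f(\ell)+[\ell=0]$. For an early loop, $z(\ell)=[f(\ell)>0]$. With $f(-1)=1$, this gives
$$c_t(\ell)=f(\ell)+[f(\ell)=0]-[f(\ell-1)=0].$$

**Petals.** Apply the argument that we used for $f$ to each of the $L$ actions of the cycle. It shows that $p(\ell)=1$ for $\ell<L$ and $p(\ell+L)=p'(\ell)$. Define
$$\ell_1=L,\qquad \ell_{i+1}=\ell_i+L+[f(\ell_i)>0].$$
We show by induction on the level that $p$ is 0 at the levels $\ell_i$ and 1 elsewhere.

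Wherever $p(\ell)=1$, we have $z(\ell)=0$. In particular $p'(0)=0$, which produces the zero at $\ell_1$. Since $L\ge2$, we have $p(\ell_i-1)=1$, and so $z(\ell_i)=[f(\ell_i)>0]$. By (2), the pair $(p'(\ell_i),p'(\ell_i+1))$ is $(1,0)$ if $f(\ell_i)>0$ and $(0,1)$ otherwise. This produces the zero at $\ell_{i+1}$. At all other positive levels $p'$ is 1, which completes the induction. Substituting these values of $z$ into (2) gives the last part of Theorem 2.

**Theorem 2** *In the ideal run, a module with site $\sigma$ changes the tape as follows.*

1. *A plain module changes nothing.*
2. *A late loop adds one unit at $\sigma$.*
3. *An early loop lets all positions that hold 0 simultaneously take one unit from their right neighbors.*
4. *A petal of length $L$ adds one unit at $\sigma$ and **probes** a sequence of positions, beginning with $\sigma+L$. If a probed position $h$ holds 0, the probe **fails** and the next probe is at $h+L$. Otherwise it **succeeds**, one unit moves from $h$ to $h+1$, and the next probe is at $h+L+1$.*

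For example, if module 1 is a petal of length 2, the agent finds the values $0,0,1,3,3,4,6,6,\dots$ on entering it. If module 2 is an early loop, it finds $0,1,1,2,3,4,\dots$ there.

## Programming the Tape

On a tape without zeros, we say that position $h$ has $\tau(h)-1$ **tokens**. All tokens lie at or to the right of the last site used. By inserting plain modules, we can put the next module at any site further left.

Given an integer $b$, the **base**, slot $k$ consists of the positions $b+4k,\dots,b+4k+3$, which have **offsets** $0,\dots,3$. A tape is **clean** if it has no zeros and every slot either is empty or has exactly one token, at offset 0 or 2. These two offsets represent the bits 0 and 1. We now implement two instructions that act on many slots at once.

**Pushing tokens.** For $F\ge4$, Push$(i,F)$ consists of a petal of length $F-1$ followed by an early loop. The site of the petal is the rightmost one that is congruent to $i+1$ modulo $F$ and at least 8 to the left of the last site used.

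On a tape without zeros, all probes succeed. They visit exactly the positions congruent to $i$ to the right of the site. A probe that finds no token creates a zero, and the early loop undoes it. So Push$(i,F)$ moves one token to the right by one position from every position congruent to $i$ that has a token. It also creates a token at the site of the petal. It uses $O(F)$ states.

**Resetting bits.** Let $P$ be a power of two, and let the tape be clean. To set all occupied slots congruent to $r$ modulo $P$ to 0, we use two phases.

1. Apply Push$(b+i,4P)$ for every even residue $i$ modulo $4P$ except $4r+2$.
2. Apply Push$(b+i,4P)$ for every odd residue $i$ modulo $4P$.

Every old token advances by two positions, except for those that represent 1 in the selected slots, which stay. We now raise the base by 2. The selected slots then hold 0, and the others keep their bits. Each new token moves at most once and ends at an even offset. The spacing of the petals gives it a slot of its own. The tape is thus clean again, and we have used $O(P^2)$ states.

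**Combining bits.** Let $0<d<2P$ and $d\ne P$. For all $k\equiv r\pmod P$, we want to set slot $k+d$ to 1 if slot $k$ holds 0. We use a petal whose probes carry the bit from one slot to the other. Exactly one of its probes fails per period, whatever the bit is, so the petal stays aligned with the slots.

Let $\delta=4d-1\ge3$. Since $\delta$ is odd, there is a $\mu$ with $\delta\le\mu<2\delta$ such that $F=4P\mu$ satisfies $F\equiv-1\pmod\delta$. The class of $r$ modulo $P$ splits into $\mu$ classes modulo $P\mu$, which we treat one after the other. Since $P$ does not divide $d$, no slot is both read and written.

Fix one of these classes. Among the positions of offset 2 in its slots, let $i_0$ be the rightmost one such that $i_0+\delta+1$ is at least 8 to the left of the last site used. Add, in this order,

1. a petal of length $F-1$ at site $i_0+\delta+1$,
2. a petal of length $F-1$ at site $i_0+1$,
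3. a petal of length $\delta-1$ at site $i_0+1-F^2$, and
4. two early loops.

Consider $i=i_0+mF$ with $m\ge1$, and let $j=i+\delta$. Then $i$ has offset 2 in a slot $k$ of the class, and $j-1$ and $j+1$ have offsets 0 and 2 in slot $k+d$. Every occupied slot of the class arises in this way. Let $x,y,y'$ be the original numbers of tokens at $i,j-1,j+1$.

All probes of the first two petals succeed. Afterwards, positions $(i,i+1)$ hold $(x,2)$ and positions $(j-1,j,j+1)$ hold $(1+y,0,2+y')$. There are no zeros outside these groups.

The probes of the third petal begin at $i_0-F^2+\delta$. They succeed and advance by $\delta$ until they reach $i_0+F$, which they hit because $\delta$ divides $F^2+F$. Now suppose that the petal probes $i$.

- If $x=1$, this probe succeeds. The next one is at $j$ and fails.
- If $x=0$, this probe fails. The next one is at $j-1$ and succeeds.

In both cases the following probe is at $i+2\delta-1$. From there the probes advance by $\delta$ until they reach $i+F$, which they hit because $F+1$ is a multiple of $\delta$ and at least $2\delta$. By induction, the case distinction applies for every $m\ge1$.

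Call all other probes of the third petal **idle**. For an idle probe at $h$, the pair $(h,h+1)$ is disjoint from all other such pairs and from the groups above. If $h$ has no token, the first early loop undoes the probe. Otherwise the token advances by one position. It cannot be a new token. Indeed, the token of the third petal lies to the left of all probes, and the other two new tokens are congruent to $i_0+1$ modulo $\delta$, whereas the probes before $i_0+F$ are congruent to $i_0-1$. An idle probe can therefore only move a token from offset 0 to 1 or from offset 2 to 3.

The third petal leaves $(0,2+x)$ at $(i,i+1)$, and the first early loop turns this into $(1,1+x)$. So a token at $i$ moves to offset 3. Figure 3 shows what happens in slot $k+d$.

| Case | After the third petal | After one early loop | After both |
|---|---|---|---|
| $x=1$ | $(1+y,\,0,\,2+y')$ | $(1+y,\,1,\,1+y')$ | $(1+y,\,1,\,1+y')$ |
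| $x=0,\ y=0$ | $(0,\,1,\,2+y')$ | $(1,\,0,\,2+y')$ | $(1,\,1,\,1+y')$ |
| $x=0,\ y=1$ (so $y'=0$) | $(1,1,2)$ | $(1,1,2)$ | $(1,1,2)$ |

*Figure 3: The units at positions $(j-1,j,j+1)$*

The token of slot $k+d$ moves from offset 0 to offset 2 in the last case and stays in place otherwise. The tape now has no zeros. Every old token has offset 0 or 1 if its desired bit is 0, and offset 2 or 3 if its desired bit is 1. The three new tokens lie in three different slots that were empty.

Finally, we apply Push$(b,4)$ and Push$(b+2,4)$ and raise the base by 1, which makes the tape clean. One class takes $O(F^2)=O(P^4)$ states, and there are $\mu=O(P)$ classes. This proves Theorem 3.

**Theorem 3** *Let $P$ be a power of two. A track with a clean tape can be extended by $O(P^5)$ states to perform either of the following instructions on its occupied slots.*

- *Reset$(r)$: every slot congruent to $r$ modulo $P$ becomes 0. The others keep their bits.*
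- *Imply$(r,d)$, for $0<d<2P$ and $d\ne P$: if $k\equiv r\pmod P$ and slots $k$ and $k+d$ hold the bits $x$ and $x'$, then slot $k+d$ becomes $\neg x\vee x'$. Slots not congruent to $r+d$ keep their bits.*

*The new tape is clean. Neither the extension nor the new base depends on the stored bits. Each new petal fills one empty slot to the left of the previously occupied ones, and no other slot becomes occupied or empty.*

## A State Space that Runs a Cellular Automaton

Let a rule $R$ map two $w$-bit words to one. Let it be given by a circuit of $\lambda$ two-input NAND gates, listed in order of evaluation, whose last $w$ gates are the outputs. For $N\ge2$ input words $W^0_0,\dots,W^0_{N-1}$, define
$$W^{t+1}_m=R(W^t_{m-1},W^t_m)\qquad(0\le t<m\le N-1).$$
The **result** $\beta$ is the last bit of $W^{N-1}_{N-1}$. This is a one-way cellular automaton, or trellis automaton [Culik *et al.*, 1984], and it applies $R$ a total of $N(N-1)/2$ times. We construct a state space of nearly linear size in $N$ in which $\beta$ decides what Q-learning explores.

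**The track.** Let $P$ be the least power of two with $P\ge w+\lambda$, so that $P<4\lambda$. Start with base $-8NP$. The first $8NP$ modules are late loops and plain modules that put one token into each of the slots $0,\dots,2NP-1$. The $w$ slots beginning with slot $mP$ receive $W^0_m$, and the others receive 0.

We maintain that, after $t$ rounds, $W^t_m$ occupies the $w$ slots beginning with slot $mP+t\lambda$, for $t\le m\le N-1$. In the next round, gate $\nu\in\{0,\dots,\lambda-1\}$ of cell $m>t$ is assigned slot $mP+r$, where $r=t\lambda+w+\nu$.

Each operand of this gate lies $d$ slots to its left, where $d$ does not depend on $m$. We have $0<d<P$ for an earlier gate or a bit of $W^t_m$, and $P<d<2P$ for a bit of $W^t_{m-1}$. We apply Reset$(r)$ and then Imply$(r-d,d)$ for each of the two operands. This computes their NAND in all cells at once, as in implication logic [Borghetti *et al.*, 2010].

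The $w+\lambda$ residues used in a round are distinct modulo $P$, so no operand is overwritten. All slots used lie between 0 and $2NP-1$. The last $w$ gates establish the invariant for $t+1$.

After $N-1$ rounds we add one plain module. The track now has $M$ modules and $O(N\lambda^6)$ states. Let $b$ be the final base and $k^*$ the slot that holds $\beta$. The number $\kappa$ of tokens to the left of this slot is $k^*$ plus the number of petals. Put
$$\ell^*=b+4k^*+M,\qquad H=\ell^*+\kappa+2.$$
These numbers are $O(N\lambda^6)$ and do not depend on the stored bits. Summing the tape from position $-M$ to position $b+4k^*$ gives
$$\sum_{\ell=0}^{\ell^*}c_M(\ell)=(\ell^*+1)+\kappa+(1-\beta)=H-\beta.$$
Since values never decrease,

$$\text{the $H$-th pass begins at a level of at most $\ell^*$ if and only if $\beta=0$.} \tag{3}$$

**Corridors.** A corridor is a path of $H$ new states with one action each, entered by a single action. After $k$ traversals, its $i$-th state has value $k$ whenever $i+k\le H$. This follows by induction on $k$, because a traversal gives each of these states the old value of its successor plus one. For $k\le H$, the agent therefore finds the value $k-1$ on its $k$-th arrival at the first state, and the entering action receives the value $k$.

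**Counters.** A $k$-counter, for $1\le k\le H$, returns the agent to the start state on its first $k-1$ visits. On the $k$-th visit, it makes the agent execute a designated action, the **exit**. We use the familiar chain of alternating switches, as in [Dohrau *et al.*, 2017].

A 1-counter is a state whose only action is the exit. For $k\ge2$, a $k$-counter begins with a state whose two actions enter separate corridors. One corridor leads to the start state and the other to a $\lceil k/2\rceil$-counter. The latter is listed first exactly if $k$ is odd. The value of each of the two actions equals its number of executions, so the agent alternates between them. It thus enters the smaller counter for the $\lceil k/2\rceil$-th time on visit $k$, as required.

```
               first action
            +--------------> rest of track --> corridor --> H-counter --> exit E0
start v_M --+
            +--------------> corridor --> (l*+1)-counter --> exit E1
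               second action
```
*Figure 4: The core. Each counter returns the agent to the start until its exit is taken.*

**The core.** We make $v_M$ the start state, give it a second action, and connect the parts as in Figure 4. The state $v_0$ is the first state of the upper corridor. The successors of the two exits are left open for now. The core has $O(\log H)$ corridors and $n_0=O(N\lambda^6\log(N\lambda))$ states.

The upper corridor supplies the values that we stipulated for $v_0$, and no action of the track leads to $v_M$. Up to $H$ passes through the track therefore agree with the ideal run. The value of the second action of $v_M$ equals its number of executions, so its $(\ell^*+1)$-th execution has level $\ell^*$. Ties favor the first action. By (3), the $H$-th execution of the first action comes earlier exactly if $\beta=0$. Hence the first exit that Q-learning takes is $E_\beta$.

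**The steps of $Q_{map}$-learning.** The first pass through the track executes each forward action and each early loop once, and leaves them with value 1. The second pass executes every action of the track once, since a late loop or the first action of a petal receives value 1 and then loses the tie.

All explorations thus occur in $O(\log H)$ stretches of the run of Q-learning: these two passes, the first traversal of each corridor with its entering action, and the exit. The stretches have total length $O(n_0)$. Between two explorations in the same stretch, $Q_{map}$-learning is no slower than Q-learning. Between two stretches it needs fewer than $n_0$ steps. This proves Theorem 4.

**Theorem 4** *From a rule with $\lambda$ gates and $N\ge2$ input words, one can construct in time $N(\lambda\log N)^{O(1)}$ a core with $n_0=O(N\lambda^6\log(N\lambda))$ states, at most two actions per state, and two exits $E_0,E_1$. The first exit that Q-learning takes is $E_\beta$, where $\beta$ is the result of the automaton. $Q_{map}$-learning takes this exit within $O(n_0\log n_0)$ steps.*

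## Deliberation Time of Uninformed Search Algorithms

Call a domain **short** if it has at most two actions per state and $T_{map}\le n$. We now show that deliberation remains expensive in short domains. We can allow the algorithm more freedom than in Theorem 1: it may be told $n$, it may randomize, and it may need many more steps than Q-learning.

Assume that $T_X(D)\le\varphi(n)\,T_Q(D)$ for all domains, where $\varphi(n)=o(n)$. Assume also that $X$ has total time $O(n^{2-\varepsilon})$ in short domains, where $0<\varepsilon<1$. If $X$ is randomized, both bounds refer to expectations. We use $X$ to decide whether a circuit $C$ with $k$ inputs and size $|C|\ge k$ is satisfiable. We may take $k$ to be even.

Following the split-and-list method of [Williams, 2005], let $y_0,\dots,y_{N-1}$ list all strings of $k/2$ bits and then list them again, so that $N=2^{k/2+1}$. Use the input words $W^0_m=(y_m,y_m,0)$ and the rule
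$$R\big((y,y',\alpha),(z,z',\alpha')\big)=\big(y,\ z',\ \alpha\vee\alpha'\vee C(y,z')\big),$$
which has $O(|C|)$ gates. By induction, $W^t_m$ consists of $y_{m-t}$, $y_m$, and the disjunction of $C(y_i,y_j)$ over $m-t\le i<j\le m$. Thus $\beta=1$ exactly if $C$ is satisfiable.

Build the core of Theorem 4. Choose $n_1=\Theta(n_0\log n_0)$ to be at least $n_0$ and at least the bound on the steps of $Q_{map}$-learning. Let $n=n_0+n_1$. Our decision procedure tells $X$ that the size is $n$, runs it on the core until it selects an exit, and outputs the index of that exit.

For the analysis, we complete the core with new states $1,\dots,n_1$. State $n_1$ is the only goal and leads to the start state. The exit $E_\beta$ leads to the goal, and $E_{1-\beta}$ leads to state 1. We use two completions.

- In $D$, each state $i<n_1$ has one action, which leads to $i+1$.
- In $D'$, it also has an action to each state $j<i$. The action lists of these states are ordered independently and uniformly at random.

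The new part of $D'$ is the worst-case state space of [Koenig and Simmons, 1993a]. Both completions are strongly connected, and $X$ cannot distinguish them before it takes an exit.

The domain $D$ is short. Hence our procedure, including the construction of the core, runs in time
$$N^{2-\varepsilon}|C|^{O(1)}=2^{(1-\varepsilon/2)k}|C|^{O(1)}.$$

The domain $D'$ shows that the answer is correct. Suppose that $X$ takes the wrong exit, and consider the time between its first arrivals at $i$ and at $i+1$. Given everything that $X$ has seen, the untried actions of $i$ are in uniformly random order. So it tries the action to $j<i$ before the action to $i+1$ with probability $1/2$. Doing so and returning to $i$ costs at least $1+i-j$ steps. The expected number of steps after the wrong exit is therefore at least
$$\sum_{i=1}^{n_1-1}\Big(1+\frac12\sum_{j=1}^{i-1}(1+i-j)\Big)\ \ge\ \frac{n_1^3-n_1}{12}.$$

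Q-learning explores only actions of the core, so $T_Q(D')\le4n^2$ by (1), for every order of the new action lists. If $X$ takes the wrong exit with probability $\pi$, it follows that
$$\pi\,\frac{n_1^3-n_1}{12}\le4n^2\varphi(n).$$
Since $n_1\ge n/2$, we get $\pi=o(1)$. For a deterministic $X$ this means $\pi=0$ for all large $k$, and we handle the remaining values of $k$ by exhaustive search. For a randomized $X$, we stop the run at ten times its expected time bound, which adds at most $1/10$ to the error probability. This proves Theorem 5.

**Theorem 5** *Let $X$ be a deterministic uninformed search algorithm, possibly told $n$, that in every domain needs at most $o(n)$ times as many steps as Q-learning with a fixed tie-breaking order. Suppose that $X$ has total time $O(n^{2-\varepsilon})$ in short domains, where $0<\varepsilon<1$. Then satisfiability of circuits $C$ with $k$ inputs can be decided in time $2^{(1-\varepsilon/2)k}|C|^{O(1)}$, and the circuit hypothesis is false. If $X$ is randomized and meets these bounds in expectation, the same time is achieved with bounded error.*

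The exponent 2 is tight, because both Q-learning and $Q_{map}$-learning have total time $O(n^2)$ in short domains. Under the circuit hypothesis, there is also no better compromise between the two. A deterministic algorithm that dominates Q-learning and needs $O(n^{1+\alpha})$ steps in short domains cannot limit its deliberation to $O(n^{1-\alpha-\varepsilon})$ per step.

The construction also bears on parallel deliberation. Take $N=2$, let the last output of $R$ evaluate a given circuit on a given input word, and let both exits lead to a goal whose action returns to the start state. Then Q-learning executes $E_1$ exactly if the circuit outputs 1. The domain can be written down in logarithmic space, since one only has to store a constant number of polynomially bounded integers, such as the current gate, residue, site, base, and number of petals. Circuit evaluation is P-complete, and (1) shows that Q-learning can be simulated in polynomial time. Theorem 6 follows.

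**Theorem 6** *Deciding whether Q-learning with a fixed tie-breaking order executes a given action of a given domain is P-complete, even if every state has at most two actions.*

## Conclusion

For a fixed tie-breaking order, $Q_{map}$-learning needs the fewest steps of all deterministic algorithms that dominate Q-learning without knowing the size of the state space. Under the circuit hypothesis, its total time with two actions per state also has the best possible exponent. A map can remove almost all steps of Q-learning, but in the worst case an algorithm that keeps the guarantee must then compute for almost as long as those steps would have taken.

Our bound leaves three cases open. It does not give a cubic lower bound on deliberation for dense state spaces in which $Q_{map}$-learning needs $O(n^2)$ steps. It does not cover Q-learning with random tie-breaking. Finally, it does not cover algorithms that only have to match, in each domain, the worst case of Q-learning over all tie-breaking rules.
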